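# What Train-Validation Splitting Learns: A Rank Transition and Near-Optimal Subspace Recovery from Finitely Many Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many meta-learning methods fit a linear head on one part of each task's data and train the representation on the other part. For regression tasks sharing a $k$-dimensional subspace of $\mathbb R^d$, Saunshi, Gupta and Hu (2021) state that, with infinitely many tasks and a ridgeless head, this split forces the representation to have rank $k$. We show that this holds only below a critical dimension, above which every minimizer has full rank, and we determine the minimizers on both sides. We then prove a replacement that is valid in every dimension and for every ridge parameter. Our main result concerns finitely many tasks. With no rank constraint and no penalty on the representation, empirical minimizers on $T$ tasks recover the subspace with squared error $\widetilde O(d/T)$. For fixed task size and noise level, this is minimax optimal up to logarithmic factors.

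## 1 Introduction

A meta-learner uses many related tasks to find a representation on which a new task can be solved from few examples. A common recipe splits each task into a train set, used to fit a linear head, and a validation set, used to score the representation (Bertinetto et al., 2019; Raghu et al., 2020). The representation is usually much wider than the tasks require, so it is not obvious why it should transfer.

Saunshi, Gupta and Hu (2021), henceforth SGH, proposed that the split itself is a regularizer. Their main theorem concerns a linear representation $A\in\mathbb R^{d\times d}$, a ridgeless head and infinitely many tasks. It asserts that all near-minimizers of the train-validation (tr-val) objective have rank $k$ and nearly span the task subspace. It leaves open whether the split can replace an explicit rank constraint when tasks are limited. The objective has $d^2$ parameters, whereas rank-constrained estimators need a number of tasks linear in $d$.

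Our contributions are as follows.

- **Big picture:** The split places the task subspace at the top of the spectrum of $A$. It need not reduce the rank, because many weak directions can supply the ridge that a ridgeless head lacks. Subspace recovery is nevertheless as efficient in $d$ and $T$ as with a rank constraint, up to logarithms.
- **Infinitely many tasks:** Theorem 5.1 finds the minimizers and shows that their rank jumps from $k$ to $d$ at a critical dimension. This disproves the theorem of SGH for large $d$. Theorem 5.2 gives subspace and few-shot guarantees for near-minimizers, for every $d$ and every ridge parameter.
- **Finitely many tasks:** Theorem 5.3 proves the rate $\widetilde O(d/T)$ for unconstrained empirical minimizers, with a lower bound of order $d/T$.

Section 2 reviews related work, Sections 3 and 4 define the problem, and Section 5 states the results with proof sketches. Complete proofs are in the Appendix.

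## 2 Related Work

**Data splitting:** Bai et al. (2021) compare splitting with not splitting in centroid meta-learning. SGH introduced the question and the model that we study. Yüksel et al. (2023) show that first-order ANIL learns the shared subspace despite overparameterization, with infinitely many tasks.

**Weighted ridge regression and interpolation:** Many weak features are known to act as a ridge (Kobak et al., 2020; Tsigler and Bartlett, 2023). Wu and Xu (2020) and Sun et al. (2021) optimize feature weights in a proportional asymptotic limit. The latter already observe that an overparameterized representation can beat a projection, and theirs is the closest precursor of Theorem 5.1. Oravkin and Rebeschini (2021) find the best interpolator that is linear in the labels. With a positive ridge, the optimal weight matrix is proportional to the task covariance, a standard Bayesian fact. Jin et al. (2024) study this in meta-learning, and their general covariance estimator requires $T\gg d^2$.

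**Linear representation learning:** Rates of order $d/T$ are known for rank-$k$ spectral and factorized estimators (Tripuraneni et al., 2021; Niu et al., 2024; Cai et al., 2026). These results do not cover minimizers of the tr-val objective.

## 3 Meta-Learning Preliminaries

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The pseudo-inverse of $A$ is $A^\dagger$, the projection onto its column span is $P_A$, and its SVD truncated to $k$ terms is $A^{(k)}$. The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. A point is *$\tau$-optimal* for a function if its value is within $\tau$ of the infimum.

**Data splitting:** The learner sees $T$ independent tasks. Task $t$ provides a train set $(X_t,y_t)$ of $n_1$ examples and a validation set $(X'_t,y'_t)$ of $n_2\ge1$ examples. Inputs are stored as rows.

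## 4 Meta-Learning of Linear Representations

### 4.1 Subspace Meta-Learning Instance

Let $1\le k<d$, let $A^*\in\mathbb R^{d\times k}$ have orthonormal columns, and put $P=A^*A^{*\top}$. A task is a vector $v\sim\mathcal N(0,P)$. Its examples are independent, with $x\sim\mathcal N(0,I_d)$ and $y\mid x\sim\mathcal N(v^\top x,\sigma^2)$, where $\sigma>0$. Throughout, we assume
$$N:=n_1-k-1\ge1 .$$

This is the model defined by SGH. Some of their computations use $\|A^*\|_F=1$ instead. That convention amounts to replacing $\sigma^2$ by $k\sigma^2$ and dividing the loss by $k$, so the two agree when $k=1$.

### 4.2 Linear Representation Learning

**Base-learner:** Given $A\in\mathbb R^{d\times d}$ and $n$ examples, the head $w_\lambda(A;X,y)$ minimizes $\frac1n\|XAw-y\|^2+\lambda\|w\|^2$. For $\lambda=0$ we take the minimum-norm solution, as SGH do.

**Meta-learner:** The tr-val objective and its limit as $T\to\infty$ are
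$$\widehat L(A)=\frac1{Tn_2}\sum_{t=1}^T\|X_t'Aw_\lambda(A;X_t,y_t)-y_t'\|^2,\qquad L(A)=\mathbb E\,\widehat L(A).$$
Both are minimized over all of $\mathbb R^{d\times d}$.

**Meta-testing:** On a new task with $\bar n$ examples and ridge parameter $\bar\lambda$, the excess error is
$$\mathcal E_{\bar\lambda}(A;\bar n)=\mathbb E\|Aw_{\bar\lambda}(A;X,y)-v\|^2 .$$
This is monotone in $\mathbb E vv^\top$, so our upper bounds also cover every test distribution with $\mathbb Evv^\top\preceq P$. The subspace error is
$$\operatorname{err}(A)=\|(I-P_{A^{(k)}})A^*\|_F^2 .$$
In Theorems 5.2 and 5.3 the $k$-th singular value strictly exceeds the next one, so $A^{(k)}$ is unique.

## 5 Theoretical Results

Theorem 5.4 of SGH, in the explicit form given in their appendix, assumes $\lambda=0$, $n_1\ge2k+2$, $\sigma^2<N/(3k)$ and $\tau<\sigma^2/N$. It asserts that every $A$ that is $\tau$-optimal for $L$ has rank $k$ and $\operatorname{err}(A)\le\tau$. It also asserts that $\inf_{\bar\lambda}\mathcal E_{\bar\lambda}(A;\bar n)\le2\tau+2\sigma^2k/\bar n$ for $\bar n>2k+2$.

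### 5.1 Results for Infinitely Many Tasks

**Theorem 5.1 (Rank transition).** *Let $\lambda=0$ and $\sigma^2<N$. There is an integer $d_*=d_*(k,n_1,\sigma)\ge n_1+2$, satisfying*
$$\frac{(N+1)^2N(N-2)}{(n_1-1)k\sigma^2}\le d_*-n_1-1\le\left\lceil\frac{N\big(n_1(N+\sigma^2)+k(N+2)\big)}{k\sigma^2}\right\rceil,$$
*such that the following hold.*

*(a) If $d<d_*$, the minimizers of $L$ are exactly the matrices with the same column span as $A^*$.*

*(b) If $d>d_*$, the minimizers are exactly the matrices for which $AA^\top$ is a positive multiple of*
$$P+\frac{\sigma^2}{d-n_1-1}I_d .$$
*They have rank $d$ and satisfy $\liminf_{\bar n\to\infty}\bar n\inf_{\bar\lambda\ge0}\mathcal E_{\bar\lambda}(A;\bar n)\ge\sigma^2d$.*

*At $d=d_*$ the matrices in (b) are minimizers, and the only other possible minimizers are those in (a).*

**Implications.** When $k$ and $\sigma^2$ are $o(n_1)$, both bounds on $d_*$ equal $(1+o(1))\,n_1^3/(k\sigma^2)$. For every $k,n_1,\sigma$ allowed by SGH, their rank claim and their meta-testing bound both fail once $d>d_*$. For example, $k=1$, $n_1=4$, $\sigma^2=1/2$ satisfy their hypotheses, yet all minimizers have full rank when $d\ge62$.

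The error is in their closed form for $L$ (Theorem C.1) at ranks above $n_1$. Its proof commutes a random permutation matrix with the diagonal matrix of singular values. This is valid only when those singular values are equal.

The next theorem shows what survives in every dimension.

**Theorem 5.2 (Near-minimizers).** *Let $\lambda\ge0$, $n_1\ge2k+2$, $\sigma^2\le N/3$ and $\tau\le\sigma^2/(400n_1)$. Let $A$ be $\tau$-optimal for $L$.*

*(a) We have $\operatorname{err}(A)\le83\tau$. For $\bar n\ge2k+2$,*
$$\mathcal E_0(A^{(k)};\bar n)\le166\,\tau+\frac{2\sigma^2k}{\bar n}.$$

*(b) Without truncation, for $\bar n\ge\max\{n_1,Ck\}$,*
$$\inf_{\bar\lambda\ge0}\mathcal E_{\bar\lambda}(A;\bar n)\lesssim\frac{\sigma^2k}{\bar n}+\Big(1+\frac{k\sigma^2}{n_1}\Big)\tau+\mathbf 1_{\{\lambda=0\}}\frac{\sigma^4}{d}.$$

Under the noise condition of SGH, $1+k\sigma^2/n_1\le4/3$. The last term in (b) cannot be dropped, by Theorem 5.1(b).

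**Proof sketch.** For an interpolating head, rotation invariance turns label noise into an isotropic addition to the task covariance. Completing a square then gives the best interpolating representation. Its risk decreases strictly with $d$ and eventually falls below that of least squares on the true subspace. For near-minimizers, we study the matrix $\Theta$ that maps a task vector to its expected estimate. It shares its eigenvectors with $AA^\top$, and the optimality gap controls its distance from the optimal $\Theta$ with no dependence on $d$.

### 5.2 Result for Finitely Many Tasks

Put $\Lambda=n_1+n_2+\sigma^2+\sigma^{-2}+\log T$.

**Theorem 5.3 (Main result).** *There is an absolute constant $C$ such that the following holds for every $\lambda\ge0$, $\sigma>0$ and $n_1\ge k+2$. Suppose $d\ge\Lambda^C$ and $T\ge\Lambda^Cd$. With probability at least $1-1/T$, every $\widehat A\in\mathbb R^{d\times d}$ that is $\tau$-optimal for $\widehat L$, with $\tau\le\Lambda^{-C}$, satisfies*
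$$\operatorname{err}(\widehat A)\le\Lambda^C\Big(\tau+\frac dT\Big),\qquad L(\widehat A)-\inf L\le\tau+\Lambda^C\sqrt{\frac dT}.$$
*Consequently, for $\bar n\ge2k+2$,*
$$\mathcal E_0(\widehat A^{(k)};\bar n)\le\frac{2\sigma^2k}{\bar n}+2\Lambda^C\Big(\tau+\frac dT\Big).$$
*Conversely, for every estimator of the subspace there is an $A^*$ on which its error is at least $c\,\sigma^4d/((n_1+n_2)^2T)$ with probability at least $1/2$.*

**Proof sketch.** Uniform convergence of the loss would give only $\sqrt{d/T}$. We obtain the faster rate in three steps.

1) A random sketch replaces any representation by one with $\widetilde O(d)$ parameters. This shows that $\widehat A$ has roughly the right spectrum.

2) We compare $\widehat A$ with a rotated copy whose leading subspace is correct. If $a=\operatorname{err}(\widehat A)$, the rotation lowers $L$ by order $a$. The sampling error of this difference is only $\widetilde O(\sqrt{ad/T})$, because the copy retains most of whatever $\widehat A$ gained by overfitting. Balancing the two gives $a=\widetilde O(d/T)$.

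3) The copy depends on the data and could have an enormous loss on a few ill-conditioned tasks. We show that there are $\widetilde O(d)$ such tasks. A leave-one-out argument then produces a competitor that has none and pays only $\widetilde O(1)$ for each.

### 5.3 Comparison to Prior Work and Discussions

Theorem 5.3 removes three restrictions in the statement of SGH: infinitely many tasks, $\lambda=0$, and the upper bound on the noise in terms of $n_1$ and $k$. It also relaxes $n_1\ge2k+2$ to $n_1\ge k+2$. The number $k$ plays no role in training and is used only to truncate the output. The exponent $C$ is not optimized. The specialized estimators of Niu et al. (2024) and Cai et al. (2026) have sharper dependence on the task size, and we claim optimality only in $d$ and $T$. Unlike the analyses of Wu and Xu (2020) and Sun et al. (2021), Theorem 5.1 is exact at finite $n_1$ and $d$.

## 6 Discussions and Future Work

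Train-validation splitting recovers the shared subspace at a nearly optimal rate, even where its population minimizers have full rank. Our results concern global near-minimizers and Gaussian data. We have not determined the sharp dependence on $n_1,n_2,k$ and $\sigma$, nor the true rate of $L(\widehat A)-\inf L$.

## A Appendix Overview

Appendix B develops the common identities. Appendices C, D and E prove Theorems 5.1, 5.2 and 5.3. We write $n=n_1$, $\nu=d-n-1$ and $R=L-\sigma^2$. We use the following published facts.

**(F1)** Let $Z$ be a standard Gaussian $m\times r$ matrix. Then $\mathbb E(Z^\top Z)^{-1}=I/(m-r-1)$ for $m\ge r+2$, and the trace has infinite mean for $m\in\{r,r+1\}$. For $m\ge r+4$ and $u\ge1$,
$$\mathbb E\operatorname{tr}(Z^\top Z)^{-2}=\frac{r(m-1)}{(m-r)(m-r-1)(m-r-3)},\qquad \mathbb P\Big(\|Z^\dagger\|\ge\frac{eu\sqrt m}{m-r+1}\Big)\le u^{-(m-r+1)}$$
(von Rosen, 1988; Halko et al., 2011, Proposition 10.4).

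**(F2)** For the same $Z$ and fixed $D$, we have $\|ZD\|\le\|D\|_F+(\sqrt m+u)\|D\|$ with probability at least $1-e^{-u^2/2}$. For $\delta\le1/2$, the sample covariance of at least $C(m+u)/\delta^2$ centered Gaussian vectors in $\mathbb R^m$ lies between $1-\delta$ and $1+\delta$ times the true covariance with probability at least $1-e^{-u}$ (Vershynin, 2018).

**(F3)** Sets defined by a fixed Boolean formula in $s$ polynomial inequalities of degree at most $D$, with $W$ real parameters, have VC dimension at most $2W\log_2(8eDs)$ (Goldberg and Jerrum, 1995). On a class of VC dimension at most $V$, with probability at least $1-T^{-3}$, the empirical measure of $T$ samples satisfies $|\widehat{\mathbb P}-\mathbb P|\le C\sqrt{V\log T/T}$ and $\widehat{\mathbb P}\le2\mathbb P+CV\log T/T$ uniformly (Vapnik, 1998).

**(F4)** If the $h_t$ are $B$-Lipschitz on a Euclidean space and the $\varepsilon$'s are independent random signs, then $\mathbb E\sup_f\sum_t\varepsilon_th_t(f(z_t))\le\sqrt2B\,\mathbb E\sup_f\sum_{t,j}\varepsilon_{tj}f_j(z_t)$ (Maurer, 2016).

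## B Identities for the Train-Validation Objective

The predictor depends only on the *pair* $(M,\mu)=(AA^\top,n\lambda)$, and is unchanged when the pair is multiplied by a positive scalar. Set
$$K=XMX^\top+\mu I,\qquad G=MX^\top K^\dagger,\qquad H=GX .$$
The estimate of $v$ is $Gy$, and $G$ is continuous as $\mu\downarrow0$ for fixed $M$ and $X$. We have
$$R=\mathbb E\|(I-H)P\|_F^2+\sigma^2\,\mathbb E\|G\|_F^2. \tag{1}$$

If $\mu=0$ and $r=\operatorname{rank}A<n$, the head is least squares on $r$ features, and the omitted features act as independent noise. As SGH show, (F1) then gives
$$L(A)=\big(\sigma^2+\|(I-P_A)A^*\|_F^2\big)\frac{n-1}{n-1-r}\ \ge\ L_r:=\big(\sigma^2+(k-r)_+\big)\frac{n-1}{n-1-r}, \tag{2}$$
with value $\infty$ at $r=n-1$. In particular, for $\bar n\ge2k+2$ and $\operatorname{rank}A\ge k$,
$$\mathcal E_0(A^{(k)};\bar n)\le2\operatorname{err}(A)+2\sigma^2k/\bar n. \tag{3}$$

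Let $M$ have eigenvalues $m_1\ge\dots\ge m_d$ and orthonormal eigenvectors $u_i$. Define
$$a_i=u_i^\top Pu_i,\quad a=\sum_{j>k}a_j,\quad \rho=\mu+\sum_{j>k}m_j,\quad \theta_i=\mathbb E\,u_i^\top Hu_i,\quad\Theta=\sum_i\theta_iu_iu_i^\top .$$
Thus $a=\operatorname{err}(A)$ when $m_k>m_{k+1}$. The numbers $u_i^\top Hu_i$ lie in $[0,1]$ and sum to at most $n$. Indeed, they are the diagonal entries of $M^{1/2}X^\top K^\dagger XM^{1/2}$, a positive semidefinite contraction of rank at most $n$.

If $D$ is the reflection $u_i\mapsto-u_i$, replacing $X$ by $XD$ sends $G$ to $DG$ and $H$ to $DHD$. We call this *sign symmetry*. It gives $\mathbb EH=\Theta$ whenever $R<\infty$.

**Lemma B.1.** *(i) If $i<j$, then $\theta_i\ge\theta_j$, with equality when $m_i=m_j$, and*
$$m_j\theta_i(1-\theta_j)\le m_i\theta_j(1-\theta_i).$$
*(ii) If $i\le k$ and $m_i>0$, then $1-\theta_i\le\rho/(\rho+Nm_i)$.*

*Proof.* By bounded convergence we may assume $\mu>0$. The vectors $x_l=Xu_l$ are independent standard Gaussians.

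(i) The case $m_j=0$ is immediate, so let $m_j>0$. Put $K_0=K-m_ix_ix_i^\top-m_jx_jx_j^\top$. The $2\times2$ matrix $[x_i\ x_j]^\top K_0^{-1}[x_i\ x_j]$ has a rotation-invariant law. Given its eigenvalues $\alpha,\beta$, its eigenbasis is therefore rotated by a uniform angle $\phi$. With $\alpha_l=1+m_l\alpha$ and $\beta_l=1+m_l\beta$,
$$\det K/\det K_0=\alpha_i\beta_j\cos^2\phi+\beta_i\alpha_j\sin^2\phi .$$
The logarithm of this expression has mean $2\log\big((\sqrt{\alpha_i\beta_j}+\sqrt{\beta_i\alpha_j})/2\big)$ over $\phi$. Also $u_l^\top Hu_l=m_l\,\partial_{m_l}\log\det K$. Differentiating shows that, for both $l=i$ and $l=j$, its conditional mean is
$$t_l=\frac{m_l\gamma}{1+m_l\gamma},\qquad \gamma=\frac{\alpha\sqrt{\beta_i\beta_j}+\beta\sqrt{\alpha_i\alpha_j}}{\sqrt{\beta_i\beta_j}+\sqrt{\alpha_i\alpha_j}} .$$
This proves the ordering. With $r=m_j/m_i$, we have $t_j=rt_i/(1-(1-r)t_i)$, a convex function of $t_i$. Jensen's inequality gives $\theta_j\ge r\theta_i/(1-(1-r)\theta_i)$, which rearranges to the claim.

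(ii) Put $K_0=K-m_ix_ix_i^\top$ and $s=1/(x_i^\top K_0^{-1}x_i)$, so that $1-u_i^\top Hu_i=s/(s+m_i)$. Let $w$ be the component of $x_i$ orthogonal to the other $x_l$ with $l\le k$. Then $\|w\|^2\sim\chi^2_{N+2}$, and Cauchy–Schwarz gives $s\le w^\top K_0w/\|w\|^4$. Hence $\mathbb Es\le\rho/N$. Apply Jensen's inequality. ∎

Two pairs play a special role. The Bayes pair is $(P,\sigma^2)$, and its quantities carry the subscript $\mathrm B$. For $\nu\ge1$, the interpolating pair is $(P+bI,0)$ with $b=\sigma^2/\nu$, and its quantities carry the subscript $\mathrm I$. By Lemma B.1,
$$\Theta_{\rm B}=\theta_{\rm B}P,\qquad \Theta_{\rm I}=\theta_{\rm I}P+\theta_{\rm I}'(I-P),\qquad\theta_{\rm I}'\le n/d .$$

**Lemma B.2.** *Let $Z=XA^*$.*

*(i) For every pair,*
$$\mathbb E\big[\|Gy-v\|^2\mid X\big]=\sigma^2\operatorname{tr}(Z^\top Z+\sigma^2I)^{-1}+\|(G-G_{\rm B})K_{\rm B}^{1/2}\|_F^2 .$$
*Moreover $R_{\rm B}=k(1-\theta_{\rm B})$ and $\frac{\sigma^2}{n+\sigma^2}\le1-\theta_{\rm B}\le\frac{\sigma^2}{N+\sigma^2}$.*

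*(ii) Let $\mu=0$ and $\operatorname{rank}M\ge n$. If $\nu\le0$, then $R=\infty$. Otherwise*
$$R=R_{\rm I}+\mathbb E\|(G-G_{\rm I})K_{\rm I}^{1/2}\|_F^2,\qquad R_{\rm I}=k(1-\theta_{\rm I})+\sigma^2n/\nu,$$
*and $R=R_{\rm I}$ only if $M$ is a multiple of $M_{\rm I}$.*

*Proof.* (i) The conditional risk is $k-2\operatorname{tr}(GXP)+\operatorname{tr}(GK_{\rm B}G^\top)$. Completing the square gives the identity, with minimum $k-\operatorname{tr}(H_{\rm B}P)$. The bounds on $\theta_{\rm B}$ follow from Jensen's inequality and Lemma B.1(ii).

(ii) Almost surely $XG=I$, so $\|G\|_F^2\ge\operatorname{tr}(XX^\top)^{-1}$. With (F1), this settles $\nu\le0$.

Otherwise write $X=W^{1/2}V$ with $W=XX^\top$. The matrix $V$ has orthonormal rows and is independent of $W$. Now $H=MV^\top(VMV^\top)^{-1}V$ depends only on $V$, and $G=HV^\top W^{-1/2}$. Since $H=HV^\top V$, (F1) gives $\mathbb E\|G\|_F^2=\mathbb E\|H\|_F^2/\nu$. Using $\operatorname{tr}H=n$, equation (1) becomes
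$$R=k+2bn+\mathbb E\big[\operatorname{tr}(GK_{\rm I}G^\top)-2\operatorname{tr}(GXM_{\rm I})\big].$$
The bracket equals $\|(G-G_{\rm I})K_{\rm I}^{1/2}\|_F^2-\operatorname{tr}(H_{\rm I}P)-bn$, which proves both formulas.

If $G=G_{\rm I}$ almost surely, then $M_{\rm I}^{-1}M$ preserves almost every $n$-dimensional subspace, and hence every one by continuity. Each line is an intersection of such subspaces, so $M_{\rm I}^{-1}M$ is scalar. ∎

Finally we record a form of Bessel's inequality. Let $\Delta$ be a random $d\times n$ matrix and $S$ a random positive definite $n\times n$ matrix. Put $E=\mathbb E[\Delta X]$ and $J=\mathbb E[X^\top S^{-1}X]$. Expanding $\mathbb E\|\Delta S^{1/2}-EJ^{-1}X^\top S^{-1/2}\|_F^2\ge0$ gives
$$\operatorname{tr}(EJ^{-1}E^\top)\le\mathbb E\|\Delta S^{1/2}\|_F^2,\qquad\text{and for }S=I,\qquad\|E\|_F^2\le n\,\mathbb E\|\Delta\|_F^2. \tag{4}$$

## C Proof of Theorem 5.1

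We first show that, for $\nu\ge1$ and every $\sigma>0$,
$$\frac{\sigma^2(n-k)}\nu\le R_{\rm I}-R_{\rm B}\le\frac{(N+2)R_{\rm B}+\sigma^2n}\nu. \tag{5}$$

For the lower bound, let $W\in\mathbb R^{n\times(n-k)}$ be an orthonormal basis, chosen from $Z$ alone, of the complement of the column span of $Z$. Then $K_{\rm B}\succeq\sigma^2WW^\top$ and $G_{\rm B}W=0$. Lemma B.2(i) gives $R_{\rm I}-R_{\rm B}\ge\sigma^2\mathbb E\|G_{\rm I}W\|_F^2$. Since $G_{\rm I}W$ is a right inverse of $W^\top X$, its squared norm is at least $\operatorname{tr}(W^\top XX^\top W)^{-1}$. This Wishart matrix has size $n-k$ and $d-k$ degrees of freedom, so the mean of that trace is $(n-k)/\nu$.

For the upper bound, let $Y$ consist of the $d-k$ coordinates of $X$ orthogonal to $A^*$. Put $s=b(d-k)=\sigma^2(1+(N+2)/\nu)$. Convexity of the matrix inverse, applied to the average over $Y$, gives
$$k\theta_{\rm I}=\mathbb E\operatorname{tr}Z^\top\Big(ZZ^\top+\tfrac b{1+b}YY^\top\Big)^{-1}Z\ \ge\ \mathbb E\operatorname{tr}Z^\top(ZZ^\top+sI)^{-1}Z .$$
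Hence $k(1-\theta_{\rm I})\le s\,\mathbb E\operatorname{tr}(Z^\top Z+sI)^{-1}\le sR_{\rm B}/\sigma^2$, which proves (5).

Also, $1/(w+\sigma^2)\ge1/w-\sigma^2/w^2$ and (F1) give, for $N\ge3$,
$$\frac{\sigma^2k}N-R_{\rm B}\le\frac{\sigma^4k(n-1)}{(N+1)N(N-2)}. \tag{6}$$

**The minimizers.** Since $\sigma^2<N$, the sequence $L_r$ has its unique minimum at $r=k$. Among ranks below $n$, the minimizers are therefore the matrices in (a), with $R=\sigma^2k/N$. Among the other ranks, Lemma B.2(ii) shows that the risk is infinite if $d\le n+1$, and that otherwise the minimizers are the matrices in (b).

The value $R_{\rm I}$ is strictly decreasing in $d$. To see this, pad $M_{\rm I}$ with a zero row and column. This preserves its risk and produces a singular matrix, which is not the best interpolating pair in dimension $d+1$.

Define $d_*$ as the least $d\ge n+2$ with $R_{\rm I}\le\sigma^2k/N$. The upper bound in (5), together with $R_{\rm B}\le k\sigma^2/(N+\sigma^2)$, shows that $d_*$ exists and obeys the stated upper bound. The lower bound in (5), together with (6), gives the stated lower bound, which is trivial for $N\le2$.

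**Meta-testing in (b).** Use $M_{\rm I}$ with $\bar n$ examples and any $\bar\lambda$. The resulting matrix $\Theta$ has the form $\bar\theta P+\bar\theta'(I-P)$. By (1) and (4),
$$\mathcal E_{\bar\lambda}\ge k(1-\bar\theta)^2+\frac{\sigma^2}{\bar n}\big(k\bar\theta^2+(d-k)\bar\theta'^2\big).$$
Along any sequence with $\bar n\to\infty$ and $\bar n\mathcal E_{\bar\lambda}$ bounded, we get $\bar\theta\to1$. Lemma B.1(i) gives $b\bar\theta(1-\bar\theta')\le(1+b)(1-\bar\theta)$, so $\bar\theta'\to1$ as well. The claim follows. ∎

## D Proof of Theorem 5.2

Suppose first that $\lambda=0$ and $r=\operatorname{rank}A<n$. By (2), $L_r-L_k\ge\sigma^2/N$ for $r>k$, and $L_r-L_k\ge(N-\sigma^2)/N$ for $r<k$. Both bounds exceed $\tau$. So $r=k$ and $\operatorname{err}(A)\le\tau$, and (3) proves both parts.

In the remaining cases, let $*$ denote the Bayes pair if $\lambda>0$ and the interpolating pair if $\lambda=0$. Write $\Theta_*=\theta P+\theta'(I-P)$.

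### D.1 Proof of part (a)

If $\lambda>0$, then $\theta'=0$ and $1-\theta\le\sigma^2/N$. If $\lambda=0$, then
$$k(1-\theta)+\sigma^2n/\nu=R_{\rm I}\le R(A)\le\sigma^2k/N+\tau. \tag{7}$$
As $k\le N-1$, this forces $\nu\ge n$. In both cases,
$$1-\theta\le\sigma^2/N+\tau<0.34,\qquad\theta'\le1/2 .$$

Apply (4) with $\Delta=G-G_*$ and $S=K_*$. By symmetry, $J$ is scalar on the range of $P$ and on its complement. Since $M_*J=\Theta_*$, the first scalar is at most $1$. The second is at most $n/\sigma^2$: use $K_{\rm B}\succeq\sigma^2I$ if $\lambda>0$, and $\theta'/b\le n/\sigma^2$ if $\lambda=0$. Lemma B.2 now gives
$$\|(\Theta-\Theta_*)P\|_F^2+\frac{\sigma^2}n\|(\Theta-\Theta_*)(I-P)\|_F^2\le\tau. \tag{8}$$

Thus $\|\Theta-\Theta_*\|_F^2\le n\tau/\sigma^2\le1/400$. Weyl's inequality gives $\theta_k\ge0.61$ and $\theta_{k+1}\le0.55$, so $m_k>m_{k+1}$ by Lemma B.1(i). The first term of (8) equals $\sum_i(\theta_i-\theta)^2a_i$, which is at least $0.11^2a$. Hence $a\le83\tau$, and (3) completes part (a).

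### D.2 Proof of part (b)

Write $M=\operatorname{diag}(M_1,M_2)$ in its eigenbasis, with $M_1$ of size $k$, and put $h=\|M_1^{-1}\|_F$. The next lemma is a version in expectation of the head-tail analysis of Tsigler and Bartlett (2023).

**Lemma D.1.** *If $\bar n\ge Ck$ and $\bar\mu=\bar n\bar\lambda>0$ is at least $\operatorname{tr}M_2+\bar n\|M_2\|$, then*
$$\mathcal E_{\bar\lambda}(A;\bar n)\lesssim\frac{\sigma^2k}{\bar n}+a+\frac{\bar\mu^2h^2}{\bar n^2}+\frac{\sigma^2\bar n\|M_2\|_F^2}{\bar\mu^2}.$$

*Proof.* Split $X=(X_1,X_2)$ and $v=(v_1,v_2)$ accordingly, and let $\xi$ be the label noise. Put $\Omega=X_2M_2X_2^\top+\bar\mu I$ and $\zeta=X_2v_2+\xi$. By the Woodbury identity, the estimate $(\hat v_1,\hat v_2)$ satisfies
$$\delta:=\hat v_1-v_1=(X_1^\top\Omega^{-1}X_1+M_1^{-1})^{-1}(X_1^\top\Omega^{-1}\zeta-M_1^{-1}v_1),\qquad \hat v_2=M_2X_2^\top\Omega^{-1}(\zeta-X_1\delta).$$
By (F1), (F2) and the independence of $X_1$ from $(\Omega,\zeta)$, the following bounds hold in $L^{16}$:
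$$\|\Omega\|\lesssim\bar\mu,\qquad\|X_1^\dagger\|^2\lesssim1/\bar n,\qquad\|X_1\|\lesssim\sqrt{\bar n},\qquad\|M_2X_2^\top\|\lesssim\bar\mu/\sqrt{\bar n},$$
$$\|X_2v_2\|\lesssim\sqrt{\bar na},\qquad\|M_1^{-1}v_1\|\lesssim h,\qquad\|X_1^\top\Omega^{-1}\zeta\|\lesssim\sqrt{k\bar n(\sigma^2+a)}/\bar\mu .$$
The inverse in the formula for $\delta$ has norm at most $\|\Omega\|\|X_1^\dagger\|^2$. Hölder's inequality therefore gives $\|\delta\|_{L^4}\lesssim\sqrt{k(\sigma^2+a)/\bar n}+\bar\mu h/\bar n$. In $\hat v_2$, the term $M_2X_2^\top\Omega^{-1}\xi$ has $L^2$ norm at most $\sigma\sqrt{\bar n}\|M_2\|_F/\bar\mu$. The other terms have $L^2$ norm $\lesssim\sqrt a+\|\delta\|_{L^4}$. Finally, $\mathbb E\|v_2\|^2=a$. ∎

Choose $\bar\mu=\operatorname{tr}M_2+\bar n\|M_2\|+\sigma\sqrt{k\bar n}/h$, and put $s=\sum_{i\le k}(1-\theta_i)^2$. For $i\le k<j$, Lemma B.1(i) gives $m_j/m_i\lesssim\theta_j(1-\theta_i)$, so $hm_j\lesssim\sqrt s\,\theta_j$. Since $\sum_j\theta_j\le n$, Lemma D.1 yields
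$$\mathcal E_{\bar\lambda}\lesssim\frac{\sigma^2k}{\bar n}+\tau+s\Big(\frac{n^2}{\bar n^2}+w\Big),\qquad w:=\max_{j>k}\theta_j^2+\frac1k\sum_{j>k}\theta_j^2 . \tag{9}$$

For $i\le k$ we have $a_i\ge1-a\ge0.9$, so (8) gives $\sum_{i\le k}(\theta_i-\theta)^2\lesssim\tau$. Using this for $s$, and the Hoffman–Wielandt inequality for $w$, we get
$$s\lesssim\frac{k\sigma^4}{n^2}+\tau,\qquad w\lesssim\mathbf 1_{\{\lambda=0\}}\frac{n^2}{kd}+\frac{n\tau}{\sigma^2}.$$
If $\lambda=0$, then (5), (6) and (7) give $n^2/d\lesssim1+k\sigma^2/n$. (When $N=2$ we have $n=4$, and this is trivial.) Hence $w\lesssim1$ in all cases. Substituting into (9) and using $\bar n\ge n\ge\sigma^2$ proves part (b). ∎

## E Proof of Theorem 5.3

Write $x\lessapprox y$ if $x\le\Lambda^{C'}y$ for an absolute constant $C'$, and write $\widehat{\mathbb E}$ for the average over the $T$ tasks. *With high probability* means with probability $1-O(T^{-2})$. We use a bounded number of such events, none of which depends on $\widehat A$ or $\tau$.

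Stack the $n_+=n_1+n_2$ examples of a task into $z=(\tilde X,\tilde y)$, with the train set first. For a pair $\pi=(M,\mu)$, put $\tilde K=\tilde XM\tilde X^\top+\mu I$. Its upper left block is $K$. When $K$ is invertible, the loss on the task is
$$\ell=\|gy-y'\|^2/n_2,\qquad g=\tilde K_{21}K^{-1}.$$

### E.1 A coarse bound for all representations

We approximate $\tilde K$ by Gaussian random features (see, e.g., Jacot et al., 2020). Fix $\delta\le1/2$ and $r=\lceil C'(n_++\log T)/\delta^2\rceil$. For $\omega=(V,V')\in\mathbb R^{d\times r}\times\mathbb R^{n_+\times r}$, let
$$\tilde K_\omega=(\tilde XV+V')(\tilde XV+V')^\top .$$
A subscript $\omega$ marks a quantity computed from $\tilde K_\omega$.

For every pair and every sample, there is an $\omega$ such that
$$(1-\delta)\tilde K\preceq\tilde K_\omega\preceq(1+\delta)\tilde K \tag{10}$$
holds on all $T$ tasks, and on a fresh task with probability at least $1-T^{-9}$. To find it, draw the columns of $V$ from $\mathcal N(0,M/r)$ and those of $V'$ from $\mathcal N(0,\mu I/r)$. By (F2), (10) fails for each fixed $\tilde X$ with probability at most $T^{-10}$. A union bound and Markov's inequality give the required $\omega$.

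**Lemma E.1.** *Let $\Gamma\ge1$, $0<\eta<1$ and $T\ge d(\Lambda\Gamma/\eta)^{C'}$. With high probability, every pair satisfies $\mathbb E\min(\ell,\Gamma)\le\widehat{\mathbb E}\ell+\eta$.*

*Proof.* By bounded convergence it suffices to treat $\mu>0$. Let $S$ be the Schur complement of $K$ in $\tilde K$, and put $\kappa=\|y\|^2\operatorname{tr}S\,\operatorname{tr}K^{-1}$.

We first bound the tail of $\kappa$ uniformly over pairs. Let $K_l$ be the principal submatrix of $\tilde K$ on the train set and validation point $l$. Then
$$S_{ll}\operatorname{tr}K^{-1}\le\frac{\operatorname{tr}K_l^{-1}}{(K_l^{-1})_{ll}} .$$
The law of $K_l$ is invariant under orthogonal conjugation. Keeping only the top eigenvalue of $K_l^{-1}$ in the denominator bounds the ratio by $(n+1)/U^2$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{n+1}$. Since $\mathbb P(|U|\le u)\lessapprox u$ and $\mathbb E\|y\|^2\lessapprox1$, we get $\mathbb P(\kappa>u)\lessapprox u^{-1/3}$.

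Next suppose that (10) holds. Then $\kappa_\omega/\kappa\in[1/3,3]$. Put $F=(-g,\ I)$, so that $F\tilde KF^\top=S$ and
$$(g_\omega-g)K_\omega=F(\tilde K_\omega-\tilde K)(I,\ 0)^\top=S^{1/2}DK^{1/2}\quad\text{for some }D\text{ with }\|D\|\le\delta .$$
Hence $\|(g_\omega-g)y\|\le2\delta\sqrt\kappa$. It follows that $\min(\ell,\Gamma)$ and $\min(\ell_\omega,\Gamma)$ differ by at most $4\delta\sqrt{\Gamma\kappa}$.

Let $h_\omega=\min(\ell_\omega,\Gamma)\mathbf 1\{\tilde K_\omega\succ0,\ \kappa_\omega\le u\}$. The superlevel sets of these functions are described by $O(n_+)$ polynomial inequalities of degree polynomial in $n_+$. By (F3), they have VC dimension $\lessapprox dr$. Integrating over levels gives $\sup_\omega|(\mathbb E-\widehat{\mathbb E})h_\omega|\lessapprox\Gamma\sqrt{dr/T}$ with high probability. Passing from $\ell$ to $h_\omega$ and back,
$$\mathbb E\min(\ell,\Gamma)-\widehat{\mathbb E}\ell\lessapprox\Gamma(u^{-1/3}+T^{-9})+\delta\sqrt{\Gamma u}+\Gamma\sqrt{dr/T}.$$
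Choose first $u$, then $1/\delta$, as sufficiently large powers of $\Lambda\Gamma/\eta$. ∎

### E.2 Regular representations

Put $p=\lceil20\log T\rceil$ and $q=2n+8p$. Call a pair *normalized* if $\mu+\operatorname{tr}M=1$. Call it *regular* if in addition
$$\rho\ge\Lambda^{-4},\qquad m_{k+1}\le\frac\rho{2q},\qquad\text{and}\quad\mu=0\iff\lambda=0 .$$
Every regular pair is realized by some $A$, up to scaling. Regularity is preserved when $M$ is rotated.

The *size* of a task for a pair is $\max\{\|K^{-1}\|,\|\tilde K\|,\|\tilde y\|\}$, taken to be infinite if $K$ is singular.

**Lemma E.2.** *There is a $Q\lessapprox1$ such that every regular pair has $\mathbb P(\mathrm{size}>Q)\le T^{-20}$ and $\mathbb E\ell^2\lessapprox1$. With high probability, every regular pair has $\lessapprox d$ sample tasks of size at least $5Q$.*

*Proof.* If $\mu\ge\rho/2$, then $\|K^{-1}\|\le2\Lambda^4$. Otherwise $M_2=\sum_{j>k}m_ju_ju_j^\top$ has trace at least $\rho/2$ and norm at most $\operatorname{tr}M_2/q$. So $M_2/\operatorname{tr}M_2$ is a convex combination of matrices $\Pi/q$, where each $\Pi$ is a rank-$q$ projection. The map $B\mapsto\|(XBX^\top)^{-1}\|$ is convex, and by (F1) its $L^p$ norm at $B=\Pi/q$ is bounded by a constant.

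Thus $\|K^{-1}\|$ has $L^p$ norm $\lessapprox1$. The same holds for $\|\tilde K\|$ and $\|\tilde y\|$ by Gaussian moment bounds. Markov's inequality and $\ell\le(\mathrm{size}^3+\mathrm{size})^2$ prove the first claim.

For the second, use (10) with $\delta=1/2$. Sample tasks of size at least $5Q$ lie in the set $\{\mathrm{size}_\omega>2Q\}$, which has probability at most $2T^{-9}$. These sets are described by signs of principal minors and a bound on $\|\tilde y\|$, so they have VC dimension $\lessapprox d$. Apply the last inequality of (F3). ∎

Call a task *tame* for a pair if its size is below $5Q$. Let $\varphi:\mathbb R\to[0,1]$ be a fixed smooth function that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$\psi=\ell\cdot\varphi\Big(\frac{\operatorname{tr}K^{-1}}{5nQ}\Big)\,\varphi\Big(\frac{\|\tilde K\|_F^2}{25n_+Q^2}\Big)\,\mathbf 1\{\|\tilde y\|\le5Q\},$$
with $\psi=0$ unless $K\succ0$. Then $0\le\psi\le\ell$, with $\psi=\ell$ on tame tasks. As a function of the symmetric matrix $\tilde K$, it is smooth, and it and its first two derivatives are $\lessapprox1$.

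**Lemma E.3.** *With high probability, every regular $\pi$ satisfies $\inf_A\widehat L(A)-\widehat{\mathbb E}\psi_\pi\lessapprox d/T$.*

*Proof.* Let $B\lessapprox1$ bound $\ell$ on tame tasks. Put $f(\pi,z)=\ell$ if $z$ is tame for $\pi$, and $f(\pi,z)=B+3$ otherwise. For each $t$, choose a regular $\pi_t$ that minimizes $\sum_{s\ne t}f(\cdot,z_s)$ over regular pairs to within $1$, without looking at $z_t$. As $f$ is upper semicontinuous in $\pi$, this choice can be made measurably from a countable dense set. By independence and Lemma E.2, with high probability $z_t$ is tame for $\pi_t$ for every $t$.

Let $\pi_0$ minimize the full sum over regular pairs to within $1$. Then, for each $t$,
$$f(\pi_0,z_t)=\sum_sf(\pi_0,z_s)-\sum_{s\ne t}f(\pi_0,z_s)\le f(\pi_t,z_t)+2<B+3 .$$
So all tasks are tame for $\pi_0$. Therefore, for every regular $\pi$,
$$\inf\widehat L\le\widehat{\mathbb E}f(\pi_0,\cdot)\le\widehat{\mathbb E}f(\pi,\cdot)+1/T .$$
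By Lemma E.2, $\widehat{\mathbb E}f(\pi,\cdot)-\widehat{\mathbb E}\psi_\pi\lessapprox d/T$. ∎

The next lemma uses vector contraction to control gradients uniformly, as in Foster et al. (2018).

**Lemma E.4.** *With high probability, all normalized pairs $\pi,\pi'$ satisfy*
$$|(\mathbb E-\widehat{\mathbb E})(\psi_\pi-\psi_{\pi'})|\lessapprox\sqrt{d/T}\,\|M-M'\|_* .$$

*Proof.* Integrate the derivative along the segment from $\pi'$ to $\pi$, and expand $M-M'$ in its eigenvectors. Note that $|\mu-\mu'|\le\|M-M'\|_*$. It therefore suffices to show
$$|(\mathbb E-\widehat{\mathbb E})\langle\nabla\psi(\tilde K),D\rangle|\lessapprox\sqrt{d/T}$$
for $D=I$ and for $D=ww^\top$ with $w=\tilde Xu$, uniformly over normalized pairs and unit vectors $u$.

Let $\bar w$ be the projection of $w$ onto the ball of squared radius $b_0=3(n_++8\log T)$. Replacing $w$ by $\bar w$ changes the integrand by $\lessapprox(\|w\|^2-b_0)_+$, whose mean is $O(T^{-6})$. By (F2) and a union bound, with high probability the stacked inputs of every set $\mathcal S$ of tasks satisfy $\|\tilde X_{\mathcal S}\|^2\le3d+b_0|\mathcal S|$. Hence, for all $u$,
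$$\sum_t(\|\tilde X_tu\|^2-b_0)_+=\max_{\mathcal S}\big(\|\tilde X_{\mathcal S}u\|^2-b_0|\mathcal S|\big)\le3d .$$
The replacement thus costs $\lessapprox d/T$.

After the replacement, the integrand is bounded and Lipschitz in $(\tilde K,w)$, with constants $\lessapprox1$. By symmetrization and (F4), its expected uniform deviation is
$$\lessapprox\frac1T\,\mathbb E\Big[\Big\|\sum_t\tilde X_t^\top\varepsilon_t\tilde X_t\Big\|+\Big|\sum_t\operatorname{tr}\varepsilon_t\Big|+\Big\|\sum_t\tilde X_t^\top\varepsilon_t'\Big\|\Big],$$
where $\varepsilon_t$ and $\varepsilon'_t$ are matrices and vectors of independent signs. The first sum splits into $n_+^2$ sums of signed Gaussian outer products. Bernstein's inequality on a $1/4$-net of the sphere bounds the expected norm of each by $C(\sqrt{dT}+d)$. Second moments bound the other two terms by $\lessapprox\sqrt{dT}$. The bounded differences inequality completes the proof. ∎

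### E.3 Proof of main result

Let $\eta=\Lambda^{-C_0}$. The constants hidden in $\lessapprox$ below do not depend on $C_0$. We choose $C_0$ large, and then choose the constant $C$ of the theorem large in terms of $C_0$. By Lemma B.2(i), both $1/\theta_{\rm B}$ and $1/(1-\theta_{\rm B})$ are $\lessapprox1$.

Let $\pi_*$ be the normalized Bayes pair if $\lambda>0$, and the normalized interpolating pair if $\lambda=0$. It is regular, because $d-k\ge2q$ and its value of $\rho$ is at least $\sigma^2/(\sigma^2+k+k\sigma^2)$. By (5), $L(\pi_*)-L_{\rm B}\lessapprox1/d$.

Moreover $L(\pi_*)=\inf L$. By Lemma B.2, only ranks below $n$ with $\lambda=0$ need checking. By (2), these have $R\ge k\min\{1,\sigma^2/N\}$. This exceeds $R_{\rm B}$ by at least a fixed negative power of $\Lambda$, and hence exceeds $R_{\rm I}$.

With high probability all tasks are tame for $\pi_*$. Hoeffding's inequality for $\psi_{\pi_*}$ then gives
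$$\widehat L(\widehat A)\le\widehat L(\pi_*)+\tau\le L_{\rm B}+\eta. \tag{11}$$
From now on, unmarked quantities refer to the pair of $\widehat A$, and expectations are over a fresh task.

**Step 1: the pair of $\widehat A$ is regular after normalization.** Let $e(X)=\|(G-G_{\rm B})K_{\rm B}^{1/2}\|_F^2$ and $m(X)=\mathbb E[\ell\mid X]$. Given $X$, the vector $Gy-v$ is centered Gaussian, and $\ell$ is $\|Gy-v\|^2+\sigma^2$ times an independent $\chi^2_{n_2}/n_2$. Thus $\mathbb E[\ell^2\mid X]\le9m(X)^2$.

Put $B=\sigma^2+k+1$, $\Gamma=9B^2/\eta$ and $s=\min\{1,B/m(X)\}$. From $\min(\ell,\Gamma)\ge s\ell-s^2\ell^2/\Gamma$ we get
$$\mathbb E\min(\ell,\Gamma)\ge\mathbb E\min(m(X),B)-\eta\ge L_{\rm B}+\mathbb E\min(e(X),1)-\eta .$$
The second inequality uses Lemma B.2(i), whose first term is at most $k$. Lemma E.1 and (11) now give $\mathbb E\min(e(X),1)\le3\eta$.

Let $\mathcal A$ be the event $\|G\|_F\le(\sqrt k+1)/\sigma$. We have $\|G_{\rm B}\|_F\le\sqrt k/\sigma$ and $\sigma^2\|G-G_{\rm B}\|_F^2\le e(X)$. So $\mathcal A$ contains $\{e(X)\le1\}$, which gives
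$$\mathbb P(\mathcal A^c)\le3\eta,\qquad\|G\mathbf 1_{\mathcal A}-G_{\rm B}\|_F^2\lessapprox\min(e(X),1).$$
By (4), $\|\mathbb E[H\mathbf 1_{\mathcal A}]-\theta_{\rm B}P\|_F^2\lessapprox\eta$. By sign symmetry, $\mathbb E[H\mathbf 1_{\mathcal A}]$ is diagonal in the basis $(u_i)$. It differs from $\Theta$ by at most $n\mathbb P(\mathcal A^c)$ in trace norm. Hence
$$\|\Theta-\theta_{\rm B}P\|_F\lessapprox\sqrt\eta .$$

It follows that $|\theta_i-\theta_{\rm B}|\lessapprox\sqrt\eta$ for $i\le k$, and $\theta_j\lessapprox\sqrt\eta$ for $j>k$. As in Appendix D.1, this gives $m_k>m_{k+1}$ and $a\lessapprox\eta$.

Normalize the pair and call it $\hat\pi=(M,\mu)$. Lemma B.1(ii) gives $m_1\le2\rho(n+\sigma^2)/\sigma^2$. Together with $1\le\rho+km_1$, this gives $\rho\ge\Lambda^{-4}$. Lemma B.1(i) gives $m_{k+1}\lessapprox\sqrt\eta$. So $\hat\pi$ is regular when $C_0$ is large.

**Step 2: a comparison inequality.** Let $\pi'$ be any regular pair, possibly depending on the data. We have $\widehat{\mathbb E}\psi_{\hat\pi}\le\inf\widehat L+\tau$ and $\mathbb E\psi_{\pi'}\le L(\pi')$. Lemma E.2 and Cauchy–Schwarz give $L(\hat\pi)-\mathbb E\psi_{\hat\pi}\lessapprox T^{-10}$. Lemmas E.3 and E.4 therefore yield
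$$L(\hat\pi)-L(\pi')-\tau\lessapprox\frac dT+\sqrt{\frac dT}\,\|M-M'\|_*. \tag{12}$$
Taking $\pi'=\pi_*$ proves the bound on $L(\widehat A)-\inf L$. In particular, $R(\hat\pi)-R_{\rm B}\le\eta$.

**Step 3: rotation.** Let $O$ be the rotation through the principal angles that maps $\operatorname{span}(u_1,\dots,u_k)$ onto the range of $P$. The squared sines of these angles sum to $a$, so $\|O-I\|\le\sqrt{2a}$. The pair $\pi'=(OMO^\top,\mu)$ is regular and satisfies $\|M-M'\|_*\le\sqrt{8a}$.

By sign symmetry, $\mathbb E(I-H)^\top(I-H)$ is diagonal in the basis $(u_i)$. Call its entries $c_i$. These entries and $\mathbb E\|G\|_F^2$ depend only on $\mu$ and the spectrum of $M$. Since $\sum_{i\le k}(1-a_i)=a$, equation (1) gives
$$L(\hat\pi)-L(\pi')=\sum_{j>k}c_ja_j-\sum_{i\le k}c_i(1-a_i)\ge\Big(\min_{j>k}c_j-\max_{i\le k}c_i\Big)a .$$

For $j>k$, Jensen's inequality gives $c_j\ge(1-\theta_j)^2$. For $i\le k$, put $w=Pu_i/\sqrt{a_i}$. On the range of $P$, the matrix $I-H_{\rm B}$ acts as the positive contraction $\sigma^2(Z^\top Z+\sigma^2I)^{-1}$. Hence $\mathbb E\|(I-H_{\rm B})w\|^2\le1-\theta_{\rm B}$. Lemma B.2(i) also gives $\mathbb E\|(H-H_{\rm B})w\|^2\le R(\hat\pi)-R_{\rm B}\le\eta$. Therefore
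$$(1-a)c_i\le a_ic_i\le\mathbb E\|(I-H)w\|^2\le\big(\sqrt{1-\theta_{\rm B}}+\sqrt\eta\big)^2 .$$

By Step 1, it follows that $\min_{j>k}c_j-\max_{i\le k}c_i\ge\theta_{\rm B}/2$ when $C_0$ is large. Substituting into (12),
$$a\lessapprox\tau+\frac dT+\sqrt{\frac{ad}T},\qquad\text{and so}\qquad a\lessapprox\tau+\frac dT .$$
This is the bound on $\operatorname{err}(\widehat A)$. The meta-testing bound follows from (3).

**The lower bound.** This is the standard Fano argument; compare Tripuraneni et al. (2021) and Niu et al. (2024). Take $e^{cd}$ unit vectors $w$ orthogonal to $e_1,\dots,e_k$ with pairwise distances at least $1/2$. For $\delta\le1/2$, let $P_w$ be the projection onto the span of $e_1,\dots,e_{k-1}$ and $\sqrt{1-\delta^2}\,e_k+\delta w$. For $w\ne w'$, the quantity $\|P_w-P_{w'}\|_F^2$ lies between two constant multiples of $\delta^2$.

Given $\tilde X$, the labels are centered Gaussian with covariance $\tilde XP_w\tilde X^\top+\sigma^2I\succeq\sigma^2I$. The Kullback–Leibler divergence per task is therefore at most
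$$\frac{\mathbb E\|\tilde X(P_w-P_{w'})\tilde X^\top\|_F^2}{2\sigma^4}=\frac{n_+(n_++1)}{2\sigma^4}\|P_w-P_{w'}\|_F^2 .$$
Choose $\delta^2=c'\sigma^4d/(n_+^2T)$ with $c'$ small. By Fano's inequality, every procedure misidentifies some $w$ with probability at least $1/2$. The subspace error is half the squared Frobenius distance between the two projections. Decoding to the nearest $P_w$ thus shows that, for some $w$, the error is at least a constant times $\delta^2$ with probability at least $1/2$. ∎
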